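# Between Constant and Linear Time: Graph Neural Networks with Recurrent Aggregators

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling is the standard way to run a graph neural network (GNN) at a node of very high degree. Sato, Yamada, and Kashima proved that a constant number of samples suffices for the averaging aggregators of GraphSAGE, and that max pooling admits no constant time approximation. We study the remaining aggregator of GraphSAGE, a recurrent network that reads the neighbors in random order. We prove that in finite precision its query complexity always follows an exact power law. Every such layer has a rational exponent $q\in[0,1]$ such that estimating its expected output to any sufficiently small fixed error takes $\Theta(\Delta^q)$ queries on graphs of maximum degree $\Delta$. The exponent is computable, and every rational number in $[0,1]$ is attained by an LSTM. If $q=0$ in every layer, neighbor sampling runs in constant time at any fixed depth. If $q>0$, neighbor sampling needs $\Omega(\Delta)$ samples, whereas a different estimator attains the optimal rate. The hypotheses of the power law cannot be dropped: two layers can have an irrational exponent, and exact real arithmetic allows arbitrary growth rates.

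## 1 Introduction

The cost of computing one node embedding with a GNN grows with the degree of the node, and degrees in social and Web graphs can be enormous. GraphSAGE [7] avoids this cost by aggregating over a small random sample of neighbors. Sato, Yamada, and Kashima [15] asked when such a shortcut can be justified. For the mean and GCN aggregators of GraphSAGE without output normalization, they showed that a sample of constant size approximates the embedding. For the pooling aggregator, they showed that no algorithm with constantly many queries does.

GraphSAGE has a fourth aggregator, which their analysis does not cover. It shuffles the neighbors and feeds them to an LSTM [8], and it was among the most accurate aggregators in [7]. A recurrent network can imitate a mean, and it can also imitate a maximum, so both constant and linear complexity occur. In this study, we ask what else can occur.

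For example, suppose that $k$ of the $n$ neighbors of a user are flagged accounts, and that the recurrent cell fires when it reads two flagged accounts in a row. For large $k$, it fires with probability about $1-e^{-k^2/n}$. This probability changes around $k=\sqrt n$, and about $\sqrt n$ queries are necessary and sufficient to estimate it. Neighbor sampling does not achieve this rate. When $k=\sqrt n$, a sample of size $o(n)$ almost never contains two flagged accounts in a row, even if it determines $k$ accurately.

We show that every finite precision cell has a complexity of this kind. This is not automatic. A general symmetric function can have sharp thresholds or logarithmic factors in its complexity, and its exponent can keep increasing as the error tolerance decreases. We rule out all three.

**Contributions:**

- We prove that each finite precision recurrent layer has query complexity $\Theta(\Delta^q)$ for a computable rational $q$, and that every rational $q\in[0,1]$ occurs.
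- We give an estimator that attains this rate, and we show that neighbor sampling is suboptimal whenever $0<q<1$.
- We characterize the cells that take constant time for every initial state and readout. Networks of such cells need $O(\varepsilon^{-2}\log\frac1\delta)$ queries at every fixed depth.
- We show that the rational power law fails for two layers and for exact real arithmetic.

**Table 1.** Dependence on the maximum degree $\Delta$ for a small fixed error. Here $\kappa=4/(8-\log_2 3)\approx0.6235$.

| Aggregator | Query complexity | Reference |
|---|---|---|
| GraphSAGE-{GCN, mean}, no normalization | constant | [15] |
| GraphSAGE-pool | not constant | [15] |
| Recurrent, one layer | $\Theta(\Delta^q)$, any $q\in\mathbb Q\cap[0,1]$ | Thms. 1, 5 |
| Recurrent, every layer of exponent $0$ | constant | Thm. 3 |
| Recurrent, a two-layer example | $\Theta(\Delta^\kappa(\log\Delta)^{\kappa-1/2})$ | Thm. 7 |

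## 2 Related Work

### 2.1 Graph Neural Networks

Hamilton et al. [7] introduced the LSTM aggregator and neighbor sampling as heuristics. Murphy et al. [13] named the average over all orders *Janossy pooling* and identified it as the quantity to compute at inference time. This average is our target. We take the query model and the question of constant time approximability from Sato et al. [15]. Multilevel estimators for nested expectations [18] improve the dependence on the error for nested averages. They do not apply directly here, because a recurrent aggregator need not be a fixed continuous function of an average.

### 2.2 Sublinear Time Algorithms

Our lower bounds use the standard block sensitivity argument [14], which Bar-Yossef et al. [3] developed for approximation problems. Alon et al. [2] showed that regular languages are testable with constantly many queries. The classification closest to ours is due to Aaronson et al. [1]. They proved that the randomized query complexity of a regular language, read in a *given* order, is constant or linear. Our results show that averaging over the order fills this gap with all rational exponents. The identity in our Theorem 4 is analogous to their rectangular band condition.

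### 2.3 Random Words and Markov Chains

Lynch [11] and Shelah and Spencer [16] studied limit laws for words with independent letters, where thresholds at powers of the length already appear. Markov chains with rates of different orders are treated by Freidlin and Wentzell [6]. Our regularity condition is essentially the ordered monomial condition of Landim and Xu [10], and Lemma 12 belongs to that theory. Our words have prescribed letter counts, and a cell can depend on these counts exactly, for instance through their parity. We pass from independent letters to prescribed counts by de-Poissonization (see [9] for the general method), using a smoothing lemma for automata.

## 3 Background

### 3.1 Notations

Let $v$ be the query node, $n$ its degree, and $x_u$ the feature of node $u$. Features lie in a set $\Sigma$ of $m$ *letters*. A *histogram* is a vector $k\in\mathbb N^\Sigma$, where $0\in\mathbb N$. Its size is $|k|=\sum_a k_a$, and $e_a$ is the unit vector of the letter $a$. Logarithms and congruences of vectors are taken coordinatewise.

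### 3.2 Node Embedding Model

A *cell* has a state set $S$, an initial state $s_0$, and a transition $s\mapsto s\cdot a$ for each letter $a$. Transitions extend to words from left to right. Let $P_a$ be the $0$–$1$ stochastic matrix of the transition by $a$.

An $L$-layer network has a cell and an update function $U_l$ in each layer. It computes
$$
Z_v^{(0)}=x_v,\qquad Z_v^{(l)}=U_l\Bigl(Z_v^{(l-1)},\ s_0^{(l)}\cdot Z_{u_1}^{(l-1)}\cdots Z_{u_n}^{(l-1)}\Bigr),
$$
where $u_1,\dots,u_n$ is a uniformly random order of all neighbors of $v$. The orders are independent across nodes and layers. The exact embedding is $z_v=\mathbb E Z_v^{(L)}\in\mathbb R^d$. Except in Proposition 8, we assume the following.

**Assumption 1 (finite precision).** The features, states, and embeddings $Z_v^{(l)}$ take values in fixed finite sets.

Any deterministic implementation of an LSTM or a GRU in a fixed number format satisfies this assumption. We assume no continuity of $U_l$, so normalization is allowed.

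For $L=1$, put $g=U_1(x_v,\cdot)$ and call it the *readout*. Then $z_v=F(k)$, where $k$ is the histogram of the neighbors' features and
$$
F(k)=\mathbb E\,g(s_0\cdot W),\qquad W\text{ a uniformly random word with histogram }k .
$$

### 3.3 Examples of Models

**Mean.** The cell stores the last letter. Then $F$ is the mean of $g$ over the neighbors.

**Pool.** The cell stores a running maximum. This is GraphSAGE-pool.

**Run detector.** The cell records whether it has read $\ell$ consecutive nonzero letters. The introduction used $\ell=2$.

### 3.4 Problem Formulation

As in [15], an algorithm may query the degree of a node, its $i$-th neighbor, or its feature. Fix a network. Let $Q(\Delta,\varepsilon)$ be the least positive integer $Q$ such that some randomized algorithm makes at most $Q$ queries and satisfies
$$
\Pr\bigl[\|\hat z_v-z_v\|_2<\varepsilon\bigr]\ge 2/3
$$
at every node of every graph of maximum degree at most $\Delta$. Taking medians of $O(\log\frac1\delta)$ runs gives confidence $1-\delta$. Implicit constants depend on the network, and also on $\varepsilon$ unless that dependence is displayed.

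*Neighbor sampling with budget $r$* runs the cell, in random order, on a uniform sample of at most $r$ neighbors. The sample size may depend on the degree, and the sample may be drawn with or without replacement. An embedding that is needed twice is reused.

## 4 Main Results

### 4.1 The Power Law

Our estimator learns an average transition from a sample and then applies it $n$ times. Repeated squaring computes the matrix power with $O(\log n)$ multiplications.

> **Algorithm 1.** Estimate $z_v$ for one layer, given $q$ and a constant $C$.
>
> 1. Query $x_v$ and $n=\deg(v)$. Set $r=\lceil Cn^q\rceil$.
> 2. If $r\ge n$, read all neighbors and return $F(k)$.
> 3. Sample neighbors $u_1,\dots,u_r$ uniformly with replacement. Set $\hat P=\frac1r\sum_i P_{x_{u_i}}$.
> 4. Return $\sum_s(\hat P^{\,n})_{s_0s}\,g(s)$.

**Theorem 1.** *For every one-layer network, there are a rational number $q\in[0,1]$ and $\varepsilon_0>0$ such that*
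$$
Q(\Delta,\varepsilon)=\Theta(\Delta^q)\qquad\text{for every fixed }\varepsilon\in(0,\varepsilon_0].
$$
*Algorithm 1, with a sufficiently large $C=C(\varepsilon)$, attains the upper bound.*

*Proof Sketch.* We show that $F(k)$ converges whenever the residues of $k$ modulo a fixed integer and finitely many monomials in $k+1$ converge. Hence small relative errors in the counts are harmless, apart from their effect on residues. The complexity is therefore governed by the fewest features that must change to move the output. In logarithmic coordinates, such changes are described by finitely many rational cones, and $q$ is the optimum of a linear program on one of them. ∎

Complete proofs are collected in Section 8. We call $q$ the *exponent* of the layer.

**Proposition 2.** *If the outputs of $U_1$ are rational, the exponent can be computed from the tables of the cell and of $U_1$.*

*Proof Sketch.* The inequality $q\le u$ is equivalent to a limit statement about explicit rational functions, and such statements are decidable. ∎

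### 4.2 Constant Time Approximation of Deep Networks

We define the exponent of a layer in a deep network by regarding it as a one-layer network with one-hot encoded output.

**Theorem 3.** *Suppose that every layer has exponent $0$. For every $\varepsilon>0$, neighbor sampling with suitable constant budgets produces an output within total variation distance $\varepsilon$ of $Z_v^{(L)}$, at every node of every graph. In particular, $Q(\Delta,\varepsilon)=O(1)$.*

*Proof Sketch.* With exponent $0$, the output distribution is approximately determined by the letter frequencies and a residue of the degree. We use a sample size with the same residue and replace one layer at a time. ∎

We next give an explicit criterion. Let $\omega=|S|!$. A cell is *forgetful* if
$$
s\cdot a^\omega w\,a^\omega=s\cdot a^\omega
$$
for every state $s$, every letter $a$, and every word $w$ whose length is divisible by $\omega$. For instance, a cell is forgetful if each constant input eventually drives all states to a single state.

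**Theorem 4.** *A cell has exponent $0$ for every initial state and every readout if and only if it is forgetful. If all cells of an $L$-layer network are forgetful, then $Z_v^{(L)}$ can be sampled exactly with $O(1)$ expected queries. Moreover, $O(\varepsilon^{-2}\log\frac1\delta)$ queries estimate $z_v$ within $\varepsilon$ with probability $1-\delta$, for $\delta\le1/3$.*

*Proof Sketch.* We reveal the random order from both ends until both ends contain a long run of the same letter. The letters between the two runs are irrelevant. The converse follows by perturbing a constant input slightly. ∎

The factor $\varepsilon^{-2}$ is optimal in general, because the cell that computes a mean is forgetful (see [15, Theorem 3]).

## 5 Inapproximability

### 5.1 Every Rational Exponent Occurs

The next theorem shows that the list of complexities in Theorem 1 cannot be shortened.

**Theorem 5.** *Every rational $q\in[0,1]$ is the exponent of a one-layer network with three feature values. The cell can be an LSTM whose activations are rounded to the nearest multiple of $2^{-b}$, for any fixed integer $b\ge1$.*

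*Proof Sketch.* The cell rejects long runs of nonzero letters, so only inputs in which these letters are rare matter. It also searches for a shorter pattern of nonzero letters. The ratio of the two lengths determines $q$. ∎

Neighbor sampling cannot exploit any of the intermediate exponents.

**Proposition 6.** *Let a one-layer network have exponent $q>0$. If neighbor sampling with budget $r\ge1$ has bias at most $\varepsilon_0/2$ on all graphs of maximum degree at most $\Delta$, then $r=\Omega(\Delta)$.*

### 5.2 Discussion on Negative Results

Theorem 1 concerns one layer, and it does not extend to two.

**Theorem 7.** *There is a two-layer network with binary features such that, for every sufficiently small fixed $\varepsilon$,*
$$
Q(\Delta,\varepsilon)=\Theta\bigl(\Delta^{\kappa}(\log\Delta)^{\kappa-1/2}\bigr),\qquad \kappa=\frac{4}{8-\log_23}.
$$

*Proof Sketch.* At a neighbor of logarithmic degree, the first layer produces two rare outputs. Their probabilities decay in the degree at exponential rates with an irrational ratio. The second layer detects the two outputs in succession. ∎

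Assumption 1 cannot be replaced by boundedness and Lipschitz continuity, which are the kind of assumptions made in [15].

**Proposition 8.** *There is a piecewise linear Lipschitz cell with state set $[0,1]^2$ and binary features with the following property. For every set $T$ of positive integers, some initial state gives $Q(\Delta,\varepsilon)=\Theta(1+|T\cap[1,\Delta]|)$ for every fixed $\varepsilon\le1/4$.*

## 6 Practical Implications

- A recurrent aggregator that is run on small samples may compute something quite different from its full neighborhood version. Averaging more runs does not remove the difference (Proposition 6).
- If a layer has exponent $0$, it may be necessary to match the sample size to the degree modulo a constant, because a cell can count its steps periodically.
- Forgetting the initial state under every *constant* input suffices for constant time approximation (Theorem 4).
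- Our bounds are asymptotic in the degree. The constants can be enormous for realistic state spaces, and we have not measured the exponents of trained models.

## 7 Conclusion

We determined the possible query complexities of a finite precision recurrent layer. They are exactly the rational powers of the degree between constant and linear. Two questions remain open. Our compactness argument gives no explicit dependence on $\varepsilon$ in Theorem 1, and we do not know which growth rates can occur with two or more layers.

## 8 Proofs

**Lemma 9.** *Assign a fixed multiset of $n$ types, $t\ge1$ of which are $\star$, uniformly at random to the neighbors of $v$. Suppose that each assignment defines two inputs, whose values of $z_v$ are two fixed vectors at distance at least $2\varepsilon$. Suppose also that each query concerns at most one neighbor, and that its answer depends only on that neighbor's type and agrees in the two inputs unless the type is $\star$. Then estimating $z_v$ with error below $\varepsilon$ and success probability $2/3$ requires at least $n/(3t)$ queries.*

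*Proof.* Run a $Q$-query algorithm on both inputs with the same randomness. On the first input, the types of the newly examined neighbors form a sample without replacement. Thus the algorithm meets a $\star$ with probability at most $Qt/n$. Otherwise the two runs agree. Correctness forces them to disagree with probability at least $1/3$. ∎

### 8.1 A Limit Law

In this subsection, $g$ is scalar with $|g|\le1$. Put
$$
\mu=|S|^{|S|},\qquad M=\mu!,\qquad D=|S|M^m,\qquad \mathcal A=\{-D,\dots,D\}^\Sigma .
$$

**Lemma 10.** *$|F(k+Me_a)-F(k)|=O(k_a^{-1/2})$, uniformly over all histograms with $k_a\ge1$.*

*Proof.* Let $K=k_a$. Give the letters other than $a$ independent uniform times in $[0,1]$. Insert $a$ at the points of a Poisson process of rate $K$ on $[0,1]$. Let $N$ be the number of these points, and let $\psi$ be the readout after reading all letters in order of time. Then
$$
b_j:=\mathbb E[\psi\,\mathbf 1\{N=j\}]=\Pr[N=j]\,F(k+(j-K)e_a).
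$$

Condition on the times of the other letters, and cut $[0,1]$ into $K$ equal intervals. Let $N_h$ be the number of $a$'s in interval $h$, and let $T_h:S\to S$ be the map induced by all letters in that interval. The pairs $(N_h,T_h)$ are independent, and $\psi$ is a function of $T_1,\dots,T_K$. Therefore
$$
\bigl|\mathbb E[\psi e^{i\theta N}]\bigr|\le\prod_{h=1}^K\ \sum_{T:S\to S}\bigl|\mathbb E[e^{i\theta N_h}\mathbf 1\{T_h=T\}]\bigr|.
$$

Fix $h$. For each $j\in\{0,\dots,\mu\}$, some map $T$ satisfies $\Pr[N_h=j,T_h=T]\ge c_0:=1/(e\,\mu!\,\mu)$. There are only $\mu$ maps, so the same map works for two values of $j$. Their difference $p$ divides $M$. The factor of interval $h$ is thus at most
$$
1-2c_0+c_0|1+e^{ip\theta}|\le1-c_0\sin^2(p\theta/2)\le1-c_0M^{-2}\sin^2(M\theta/2).
$$
Hence $|\mathbb E[\psi e^{i\theta N}]|\le\exp(-cK\sin^2(M\theta/2))$ with $c=c_0M^{-2}$. This bound survives removing the conditioning. By Fourier inversion,
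$$
|b_{K+M}-b_K|\le\frac1\pi\int_0^{2\pi}|\sin(M\theta/2)|\,e^{-cK\sin^2(M\theta/2)}\,d\theta=O(1/K).
$$
Finally, $\Pr[N=K]=\Theta(K^{-1/2})$ and $\Pr[N=K+M]/\Pr[N=K]=1-O(1/K)$. Dividing by $\Pr[N=K]$ proves the lemma. ∎

A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. A *forest* on its index set is an acyclic set of arcs in which each index has at most one outgoing arc. Indices with no outgoing arc are *roots*.

**Lemma 11 (matrix forest theorem [4]).** *Let $A$ be a generator. Give each forest the weight $z^{\#\mathrm{roots}}\prod_{i\to i'}A_{ii'}$, where the product is over its arcs. Then $\det(zI-A)$ is the total weight of all forests, and $z\operatorname{adj}(zI-A)_{ii'}$ is the total weight of those in which the path from $i$ ends at the root $i'$.*

Extend the cell so that it also counts each letter modulo $M$. The extended cell has $D$ states, initial state $i_0=(s_0,0)$, and transition matrices $\bar P_a$. For $\lambda\in(0,\infty)^\Sigma$, define the generator $A(\lambda)=\sum_a\lambda_a(\bar P_a-I)$.

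**Lemma 12.** *Suppose that $\alpha\cdot\log\lambda^{(j)}$ converges in $[-\infty,\infty]$ for every $\alpha\in\mathcal A$, and put $A_j=A(\lambda^{(j)})$. Then $e^{A_j}$ converges. If a vector $f$ satisfies $[(zI-A_j)^{-1}f]_{i_0}\to0$ for every real $z>0$, then $[e^{A_j}f]_{i_0}\to0$.*

*Proof.* Put $R_j(z)=(zI-A_j)^{-1}$.

*Convergence for real $z>0$.* By Lemma 11, each entry of $zR_j(z)$ is a ratio of two polynomials in $\lambda^{(j)}$ of degree less than $D$. Their coefficients are nonnegative, and the numerator is coefficientwise at most the denominator. Choose a monomial of the denominator that is largest for infinitely many $j$, and divide both polynomials by it. By hypothesis, every resulting ratio of monomials converges, and its limit lies in $[0,1]$. The denominator has a positive limit, so $R_j(z)$ converges.

*Location of the eigenvalues.* We use the polygon argument of Dmitriev and Dynkin [5]. Let $A$ be a $D\times D$ generator and $A\xi=-\gamma\xi$, scaled so that $\max_i|\xi_i|=1$ and some coordinate equals $1$. Since $e^{tA}$ is stochastic, $e^{-t\gamma}$ is a convex combination of the $\xi_i$ for all $t\ge0$. In particular, $\operatorname{Re}\gamma\ge0$.

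There are only $D$ coordinates, so some unit complex number $\zeta$ satisfies $\operatorname{Re}(\bar\zeta\xi_i)\le\cos\frac{\pi}{3D}$ for all $i$. If $\operatorname{Im}\gamma\ne0$, then $e^{-t\gamma}$ has direction $\zeta$ for some $t\in[0,2\pi/|\operatorname{Im}\gamma|]$. It follows that
$$
\exp\bigl(-2\pi\operatorname{Re}\gamma/|\operatorname{Im}\gamma|\bigr)\le\cos\tfrac{\pi}{3D}.
$$
Thus there is $\theta\in(0,\pi/4)$, depending only on $D$, such that $\gamma=0$ or $|\arg\gamma|\le\pi/2-2\theta$.

*Convergence on a sector.* Let $\Omega=\{z\ne0:|\arg z|<\pi/2+\theta\}$, and let $-\gamma_1,\dots,-\gamma_D$ be the eigenvalues of $A_j$. For $z\in\Omega$, we have $|z+\gamma_i|\ge(|z|+|\gamma_i|)\sin(\theta/2)$. By Lemma 11, every entry of $zR_j(z)$ has modulus at most
$$
\frac{\det(|z|I-A_j)}{|\det(zI-A_j)|}\le\prod_{i=1}^D\frac{|z|+|\gamma_i|}{|z+\gamma_i|}\le\sin(\theta/2)^{-D}.
$$
By Vitali's theorem, $R_j$ converges on $\Omega$ to a holomorphic function.

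Let $\Gamma$ consist of the rays $\arg z=\pm(\pi+\theta)/2$, $|z|\ge1$, joined by the unit arc through $1$ and oriented upward. The spectrum lies to the left of $\Gamma$, so $e^{A_j}=\frac1{2\pi i}\int_\Gamma e^zR_j(z)\,dz$. Dominated convergence gives the first claim. In the second claim, the limit of $[R_j(z)f]_{i_0}$ vanishes on all of $\Omega$ by the identity theorem, and the same integral applies. ∎

Let $K$ have independent Poisson coordinates with means $\lambda_a$. For a residue vector $\rho$, put $f_\rho(s,\rho')=g(s)\mathbf 1\{\rho'=\rho\}$. Letting each letter $a$ arrive at rate $\lambda_a$ for one unit of time shows that
$$
H_\rho(\lambda):=\mathbb E\bigl[F(K)\mathbf 1\{K\equiv\rho \bmod M\}\bigr]=[e^{A(\lambda)}f_\rho]_{i_0}.
$$
We also use the rational function
$$
\Psi_\rho(\lambda):=[(I-A(\lambda))^{-1}f_\rho]_{i_0}=\int_0^\infty e^{-t}H_\rho(t\lambda)\,dt. \tag{1}
$$

Call a sequence of histograms $k^{(j)}$ *regular* if $k^{(j)}\bmod M$ is eventually constant and $\alpha\cdot\log(k^{(j)}+1)$ converges in $[-\infty,\infty]$ for every $\alpha\in\mathcal A$. Every sequence has a regular subsequence.

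**Lemma 13.** *$F$ converges along every regular sequence $k^{(j)}$. The limit is $0$ if $\Psi_\rho(\lambda^{(j)})\to0$ for every $\rho$ and every positive sequence with $\lambda_a^{(j)}=\Theta(k_a^{(j)}+1)$ for all $a$.*

*Proof.* Each coordinate of $k^{(j)}$ either tends to infinity or is eventually constant. Let $I$ and $J$ be the two corresponding sets of letters. For $y\in\mathbb R^I$ and $\ell\in\mathbb N^J$, define $\phi_j(y,\ell)=F(k)$, where $k_J=\ell$ and
$$
k_a=k_a^{(j)}+M\Bigl\lfloor y_a\sqrt{k_a^{(j)}}\big/M\Bigr\rfloor\qquad(a\in I).
$$
Set $\phi_j=0$ if a coordinate is negative. By Lemma 10,
$$
|\phi_j(y,\ell)-\phi_j(y',\ell)|\le O(\|y-y'\|_1)+o(1),
$$
uniformly for $y,y'$ in any bounded set. By the Arzelà–Ascoli diagonal argument, every subsequence of $\phi_j$ has a further subsequence that converges locally uniformly. Each limit $\phi$ is bounded and continuous in $y$. We show that there is only one such limit.

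Fix $\xi\in\mathbb R^I$ and $\tau\in(0,\infty)^J$. Put $\lambda_J^{(j)}=\tau$ and $\lambda_a^{(j)}=k_a^{(j)}+\xi_a\sqrt{k_a^{(j)}}$ for $a\in I$, and let $K$ be Poisson with these means. The vector $\log\lambda^{(j)}-\log(k^{(j)}+1)$ has a finite limit, so Lemma 12 applies. Hence
$$
E_j:=\mathbb E\bigl[F(K)\mathbf 1\{K_I\equiv k_I^{(j)}\bmod M\}\bigr],
$$
which is eventually a fixed sum of terms $H_\rho(\lambda^{(j)})$, converges along the whole sequence.

Let $Y_a=(K_a-k_a^{(j)})/\sqrt{k_a^{(j)}}$ for $a\in I$. On the event in $E_j$, we have $F(K)=\phi_j(Y,K_J)$. By the local limit theorem for the Poisson distribution, $(Y_a,K_a\bmod M)$ converges in law to an $N(\xi_a,1)$ variable and an independent uniform residue. Every subsequential limit $\phi$ therefore satisfies
$$
\lim_jE_j=M^{-|I|}\sum_{\ell\in\mathbb N^J}\ \prod_{a\in J}\frac{e^{-\tau_a}\tau_a^{\ell_a}}{\ell_a!}\ \mathbb E\,\phi(\xi+X,\ell), \tag{2}
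$$
where $X$ is a standard Gaussian vector.

The values (2), for all $\xi$ and $\tau$, determine $\phi$. Indeed, multiplying by $e^{\sum_a\tau_a}$ and comparing coefficients in $\tau$ determines each $\mathbb E\phi(\xi+X,\ell)$, and Gaussian convolution is injective on bounded continuous functions. Hence $\phi_j$ converges, and so does $F(k^{(j)})=\phi_j(0,k_J^{(j)})$.

For the second claim, note that $[(zI-A(\lambda))^{-1}f_\rho]_{i_0}=z^{-1}\Psi_\rho(\lambda/z)$. Lemma 12 shows that (2) is always zero, so $\phi=0$. ∎

**Lemma 14.** *For every $\varepsilon>0$, there is $\eta\in(0,1)$ such that $|F(k)-F(k')|\le\varepsilon$ whenever $k\equiv k'\bmod M$ and $|k_a-k'_a|\le\eta k_a$ for all $a$.*

*Proof.* Otherwise, take counterexamples $k^{(j)},k'^{(j)}$ with $\eta\to0$, and pass to a subsequence on which $k^{(j)}$ is regular. Since $\log(k^{(j)}+1)-\log(k'^{(j)}+1)\to0$, interleaving the two sequences gives a regular sequence. This contradicts Lemma 13. ∎

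### 8.2 The Exponent

From now on, $g$ takes values in $[0,1]$. Add a letter $\star$ to $\Sigma$. For a histogram $w=(w_\Sigma,w_\star)$ on the larger alphabet, define
$$
F_{ab}(w)=F(w_\Sigma+w_\star e_a)-F(w_\Sigma+w_\star e_b),\qquad\Phi(w)=\max_{a,b\in\Sigma}|F_{ab}(w)|.
$$
Each $F_{ab}$ is the expected output of a cell on $S\times S$. Its first copy reads $\star$ as $a$, its second copy reads $\star$ as $b$, and its readout is $g(s)-g(s')$. In Lemma 15 and in the proof of Proposition 2, the symbols $M$, $\mathcal A$, $\Psi_\rho$ and the word "regular" refer to these product cells. By Lemma 13, $\Phi$ converges along every regular sequence.

**Lemma 15.** *There is a rational $q\in[0,1]$ with the following properties.*

1. *For every $\varepsilon>0$, there is $c>0$ such that $\Phi(w)\ge\varepsilon$ implies $w_\star\ge c|w|^{1-q}$.*
2. *If $q>0$, there are $\varepsilon_1>0$ and histograms $w(T)$, for real $T\ge1$, with $\Phi(w(T))\ge\varepsilon_1$, $|w(T)|=\Theta(T)$, and $w_\star(T)=\Theta(T^{1-q})$.*

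*Proof.* A *witness* is a regular sequence $w^{(j)}$ with $|w^{(j)}|\to\infty$ and $\lim\Phi(w^{(j)})>0$. Given a witness, put $x^{(j)}=\log(w^{(j)}+1)$ and
$$
\mathcal B=\{\alpha\in\mathcal A:\lim\alpha\cdot x^{(j)}>-\infty\},\qquad \mathcal C=\{y:\alpha\cdot y\ge0\text{ for all }\alpha\in\mathcal B\}.
$$
Let $h$ be a letter, possibly $\star$, that is most frequent for infinitely many $j$. For every letter $a$, both $e_a$ and $e_h-e_a$ belong to $\mathcal B$. Hence $0\le y_a\le y_h$ on $\mathcal C$, and $x_h^{(j)}=\log|w^{(j)}|+O(1)$.

By Farkas' lemma, a linear form that is nonnegative on $\mathcal C$ is a nonnegative combination of members of $\mathcal B$. Such a form is therefore bounded below along $x^{(j)}$. Since $-x_h^{(j)}\to-\infty$, the cone contains a point with $y_h>0$. Thus $\{y\in\mathcal C:y_h=1\}$ is a nonempty rational polytope, and
$$
q(\mathcal C)=1-\min\{y_\star:y\in\mathcal C,\ y_h=1\}
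$$
is a rational number in $[0,1]$. There are finitely many possible pairs $(\mathcal B,h)$. Let $q$ be the maximum of $q(\mathcal C)$ over all witnesses, or $0$ if there is no witness.

*Property 1.* If it fails, there is a sequence with $\Phi(w)\ge\varepsilon$ and $w_\star/|w|^{1-q}\to0$. Since $\Phi(w)>0$ forces $w_\star\ge1$, we have $|w|\to\infty$. A regular subsequence is then a witness. The form $y_\star-(1-q)y_h$ is nonnegative on its cone, and so it is bounded below along $x^{(j)}$. This gives $w_\star+1=\Omega(|w|^{1-q})$, a contradiction.

*Property 2.* Take a witness that attains $q$ and a point $y\in\mathcal C$ with $y_h=1$ and $y_\star=1-q$. Write $\lim\Phi(w^{(j)})=2\varepsilon_1$. For $T\ge1$, let $w_a^{(j)}(T)$ be the least integer congruent to $w_a^{(j)}$ modulo $M$ such that
$$
w_a^{(j)}(T)+1\ge(w_a^{(j)}+1)T^{y_a}.
$$
If $w_a^{(j)}$ is bounded, then $-e_a\in\mathcal B$, so $y_a=0$ and this coordinate is unchanged. The other coordinates tend to infinity. Hence, as $j\to\infty$,
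$$
\log(w^{(j)}(T)+1)=x^{(j)}+y\log T+o(1)\qquad\text{uniformly in }T\ge1 .
$$

Let $\alpha\in\mathcal A$. If $\alpha\cdot x^{(j)}$ has a finite limit, then $\pm\alpha\in\mathcal B$ and $\alpha\cdot y=0$. If the limit is $+\infty$, then $\alpha\cdot y\ge0$. If it is $-\infty$, then $\alpha\cdot y\le0$. In every case, adding $y\log T_j$ preserves the limit, for any choice of $T_j\ge1$.

Interleaving $w^{(j)}$ with $w^{(j)}(T_j)$ therefore gives a regular sequence, and $\Phi(w^{(j)}(T_j))\to2\varepsilon_1$. Since the $T_j$ are arbitrary, some fixed $j$ satisfies $\Phi(w^{(j)}(T))\ge\varepsilon_1$ for all $T\ge1$. Take $w(T)=w^{(j)}(T)$. ∎

Two histograms $k,k'$ of equal size are connected by at most $m$ moves, each of which replaces at most $\|k-k'\|_1$ copies of one letter by another. Property 1, applied with $\varepsilon/m$, thus gives a constant $c>0$ such that
$$
|k|=|k'|=n,\quad\|k-k'\|_1\le cn^{1-q}\quad\Longrightarrow\quad|F(k)-F(k')|\le\varepsilon. \tag{3}
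$$

**Proof of Theorem 1.** There are finitely many values of $x_v$ and finitely many output coordinates. It suffices to treat each pair separately, rescale the readout to $[0,1]$, and take the largest exponent. Let $q$ be given by Lemma 15.

*Lower bound.* For $q=0$, there is nothing to prove. Otherwise, put $\varepsilon_0=\varepsilon_1/2$. For large $\Delta$, choose $T=\Theta(\Delta)$ with $|w(T)|\le\Delta$, and choose $a,b$ with $|F_{ab}(w(T))|\ge\varepsilon_1$. Assign types with histogram $w(T)$ to the leaves of a star. Replace $\star$ by $a$ in one input and by $b$ in the other. Lemma 9 gives $Q(\Delta,\varepsilon)\ge|w(T)|/(3w_\star(T))=\Omega(\Delta^q)$.

*Upper bound.* Suppose that $Cn^q\le r<n$. Let $\hat p$ be the empirical distribution of the sample. Given $\hat p$, let $K$ be the histogram of $n$ independent letters drawn from $\hat p$. Algorithm 1 returns $\mathbb E[F(K)\mid\hat p]$.

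Take $\eta$ and $M$ from Lemma 14, and $c$ from (3). We have $\mathbb EK_a=k_a$ and $\operatorname{Var}K_a\le k_a+k_an/r\le2k_an/r$. By Chebyshev's inequality and the AM–GM inequality, with probability at least $1-\varepsilon$, all letters satisfy
$$
|K_a-k_a|\le\sqrt{\frac{2mk_an}{\varepsilon r}}\le\frac\eta mk_a+C_1\frac nr,\qquad C_1=\frac{m^2}{2\varepsilon\eta}.
$$

Assume this event, and let $b$ be a most frequent letter of $k$. For $a\ne b$, obtain $\tilde k_a$ by moving $k_a$ toward $K_a$ by the largest multiple of $M$ that does not exceed $\min(|K_a-k_a|,\eta k_a/m)$. Choose $\tilde k_b$ so that $|\tilde k|=n$. Then $\tilde k\equiv k\bmod M$ and $|\tilde k_b-k_b|\le\eta n/m\le\eta k_b$. Lemma 14 gives $|F(\tilde k)-F(k)|\le\varepsilon$.

For $a\ne b$, we have $|\tilde k_a-K_a|\le C_1n/r+M$. Hence, for large $C$,
$$
\|\tilde k-K\|_1\le2m(C_1+M)\,n/r\le cn^{1-q},
$$
and (3) gives $|F(K)-F(\tilde k)|\le\varepsilon$. Thus $\mathbb E|F(K)-F(k)|\le3\varepsilon$. By Jensen's inequality, Algorithm 1 has expected error at most $3\varepsilon$. Rescaling $\varepsilon$ and applying Markov's inequality completes the proof. ∎

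**Proof of Proposition 2.** We again consider one scalar readout. Fix a rational $u\in[0,1)$. By Lemma 15, $q\le u$ holds if and only if

(a) $\Phi(w)\to0$ whenever $(w_\star+1)/|w|^{1-u}\to0$.

We claim that (a) is equivalent to the following statement.

(b) For each product cell and each $\rho$, $\Psi_\rho(\lambda)\to0$ whenever $\lambda$ is positive and $(\lambda_\star+1)/|\lambda|^{1-u}\to0$.

Assume (a), and let $\lambda$ vary as in (b). For fixed $t>0$, a Poisson vector $K$ with mean $t\lambda$ satisfies $(K_\star+1)/|K|^{1-u}\to0$ in probability. Hence $|H_\rho(t\lambda)|\le\mathbb E\Phi(K)\to0$. Dominated convergence in (1) gives (b). Conversely, a sequence that violates (a) has a regular subsequence on which $\Phi$ has a positive limit. Under (b), this contradicts the second claim of Lemma 13.

The functions $\Psi_\rho$ are computable rational functions with rational coefficients. Thus (b) is a first-order sentence over the ordered field of real numbers, and such sentences are decidable [19]. The proof of Lemma 15 gives a finite computable list of candidates for $q$. We return the least candidate in $[0,1)$ that satisfies (b), or $1$ if there is none. ∎

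### 8.3 Constant Time Approximation

**Proof of Theorem 3.** First consider one scalar function $F$ with exponent $0$, and fix $\varepsilon>0$. We claim that there are $r_0$ and $\eta>0$ such that $|F(k)-F(k')|\le3\varepsilon$ whenever
$$
|k|,|k'|\ge r_0,\qquad|k|\equiv|k'|\bmod M,\qquad\bigl\|k/|k|-k'/|k'|\bigr\|_1\le\eta .
$$

If not, there are counterexamples whose sizes tend to infinity in one residue class and whose frequency vectors tend to a common limit $p$. Choose a strictly positive probability vector $p'$ with $\|p-p'\|_1<c/2$, where $c$ is from (3). Choose histograms $\bar k(n)$ of size $n$ with $\bar k(n)/n\to p'$ and with all coordinates except a fixed one divisible by $M$. Along the residue class, $\bar k(n)$ is regular, so $F(\bar k(n))$ converges. By (3), $F(k)$ is eventually within $\varepsilon$ of $F(\bar k(|k|))$, and likewise for $k'$. Hence $\limsup|F(k)-F(k')|\le2\varepsilon$, a contradiction.

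Increase $r_0$ so that the frequencies of $r\ge r_0$ independent samples are within $\eta$ of the true frequencies with probability at least $1-\varepsilon$. If $n\le r_0+M$, use all neighbors. Otherwise, draw $r\in(r_0,r_0+M]$ neighbors with replacement, where $r\equiv n\bmod M$. The bias is at most $4\varepsilon$. Applying this to all one-hot coordinates and all values of the node's own embedding shows that each layer can be sampled within any prescribed total variation distance with a constant budget.

Choose the budgets $r_L,\dots,r_1$ in this order, so that layer $l$ has error at most $\varepsilon/(LR_l)$, where $R_l=\prod_{i>l}(r_i+1)$. Let hybrid $l$ use exact computation in layers $1,\dots,l$ and sampling in the remaining layers.

To compare hybrids $l$ and $l-1$, condition on all randomness outside layer $l$. The output is then a function of the layer-$l$ embeddings of at most $R_l$ fixed nodes. These embeddings are conditionally independent in each hybrid. The two hybrids are therefore within total variation distance $\varepsilon/L$. Summing over $l$ proves the first claim. Averaging independent runs gives the second. ∎

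**Proof of Theorem 4.** Since $\omega=|S|!$, we have $s\cdot a^{2\omega}=s\cdot a^\omega$ for all $s$ and $a$.

*Necessity.* Suppose that the exponent is $0$ for all initial states and readouts. Fix a letter $a$. Let $p$ be a strictly positive distribution with $p_a\ge1-\eta$, and put $P=\sum_bp_bP_b$. The histogram $K$ of $n$ independent letters from $p$ satisfies $\mathbb E\|K-ne_a\|_1\le2\eta n$. Apply (3) and Markov's inequality with initial state $s$ and the indicator of $s\cdot a^\omega$ as readout. For small enough $\eta$, we obtain
$$
P^{\omega j}(s,s\cdot a^\omega)\ge2/3\qquad\text{for all }s\text{ and all }j\ge1 .
$$

The periods of the recurrent classes of $P$ divide $\omega$, so $\Pi=\lim_jP^{\omega j}$ exists. Put $s'=s\cdot a^\omega$. Then $\Pi(s',s')\ge2/3$, so $s'$ is recurrent for $P^\omega$. If $\omega$ divides the length of $w$, then $s''=s'\cdot w$ lies in the same recurrent class and has the same row of $\Pi$. This row gives mass at least $2/3$ both to $s'$ and to $s''\cdot a^\omega$. These states must be equal, so the cell is forgetful.

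*Sufficiency.* Cut the random word into blocks of length $\omega$ and a final remainder. Read the remainder. Then read complete blocks alternately from the left and from the right. Stop when, for some letter $a$, a block $a^\omega$ has been read on both sides, or when the whole word has been read. By forgetfulness, the unread letters do not affect the final state.

Let $\tau$ be the number of letters read, and let $a$ be a most frequent letter. While at most $n/(2m)$ letters have been read, the next letter is $a$ with conditional probability at least $1/(2m)$. Each pair of blocks in this range therefore stops the procedure with probability at least $(2m)^{-2\omega}$. It follows that $\Pr[\tau\ge i]\le Ce^{-ci}$ for $i\le n/(2m)$. After adjusting the constants, this holds for all $i\le n$, uniformly over histograms. Any fixed neighbor is thus read with probability at most
$$
\sum_{i=1}^n\frac{Ce^{-ci}}{n-i+1}=O(1/n). \tag{4}
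$$

For $L$ layers, evaluate embeddings recursively on demand, revealing each random order only as far as needed. Let $X_u$ be the cost of evaluating $Z_u^{(l-1)}$ from scratch. It depends only on the orders in layers below $l$, and (4) holds conditionally on these orders. The expected cost at layer $l$ is hence at most
$$
O(1)+\mathbb EX_v+O(1/n)\sum_{u\text{ adjacent to }v}(1+\mathbb EX_u),
$$
which is $O(1)$ by induction. Average $O(\varepsilon^{-2})$ independent exact samples, aborting if the total cost exceeds a large constant times $\varepsilon^{-2}$. Coordinatewise medians of $O(\log\frac1\delta)$ such runs give the stated bound. For $L=1$, this also shows that the exponent is $0$. ∎

### 8.4 Inapproximability

**Lemma 16.** *Fix a pattern $B_1\cdots B_h$ of sets of letters, any two of which are equal or disjoint. Consider histograms of size $n\to\infty$ in which the number $n_i$ of letters from each $B_i$ tends to infinity. Put $\Lambda=n\prod_i(n_i/n)$. A uniformly random word contains no $h$ consecutive letters matching the pattern with probability $O(1/\Lambda+1/n)$.*

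*Proof.* Take $\lfloor n/h\rfloor$ disjoint blocks of length $h$. Let the set $B$ have count $n_B$ and occur $h_B$ times in the pattern. In terms of falling factorials, one block matches with probability $p=\prod_B(n_B)_{h_B}/(n)_h\sim\Lambda/n$. Two blocks both match with probability $\prod_B(n_B)_{2h_B}/(n)_{2h}\le(1+O(1/n))p^2$. Apply Chebyshev's inequality to the number of matching blocks. ∎

**Proof of Theorem 5.** A constant readout has exponent $0$. The running maximum has exponent $1$ by Lemma 9 with $t=1$. Write any other rational in $[0,1]$ as $1-i/\ell$ with $1\le i\le\ell-2$, doubling the numerator and denominator if necessary.

Let $\Sigma=\{0,1,2\}$. Call $\ell$ consecutive nonzero letters a *long run*. The cell outputs $1$ if the word contains $2\,1^i$ as consecutive letters and contains no long run. Otherwise it outputs $0$. Let $q$ be its exponent.

*The bound $q\le1-i/\ell$.* By Property 2 of Lemma 15, it suffices to show that $\Phi(w)\to0$ when $n=|w|\to\infty$ and $w_\star=o(n^{i/\ell})$. Let $\nu$ be the fraction of letters in $\{1,2,\star\}$. Passing to a subsequence, we may assume that $n\nu^\ell$ either tends to infinity or is bounded.

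In the first case, $w_\star=o(\nu n)$. By Lemma 16, the word contains a long run with probability tending to $1$, whichever letter replaces $\star$. Thus $\Phi(w)\to0$.

In the second case, use the same order for both replacements of $\star$. The outputs can differ only if some $i+1$ consecutive letters lie in $\{1,2,\star\}$ and include a $\star$. This has probability at most $(i+1)w_\star\nu^i=o(1)$.

*The bound $q\ge1-i/\ell$.* Take $k_1=\lfloor n^{1-1/\ell}/4\rfloor$. If $k_2=0$, then $F(k)=0$. Now change $\lceil Cn^{i/\ell}\rceil=o(k_1)$ zeros to twos. A long run has probability at most $4^{-\ell}+o(1)$. The pattern $2\,1^i$ has $\Lambda\to C4^{-i}$. For large $C$ and $n$, Lemma 16 gives $F(k)\ge1/2$. Property 1 of Lemma 15 yields the bound. (The same two estimates show that the run detector of Section 3.3 has exponent $1/\ell$.)

*Realization by an LSTM.* We use Minsky's construction [12], with one unit for each pair $(s,a)$ and one-hot features $x$. An LSTM updates its state by $c'=f\odot c+\iota\odot\tilde c$ and $h'=o\odot\tanh c'$. Here $f,\iota,o$ are sigmoids, and $\tilde c$ is the hyperbolic tangent, of affine functions of $(h,x)$. Large biases make $f=0$ and $o=\tilde c=1$ after rounding.

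Let $\theta>0$ be the rounded value of $\tanh1$. Define the affine functions
$$
\sigma_s(h)=\theta^{-1}\sum_{(s',a):\,s'\cdot a=s}h_{s',a}\quad(s\ne s_0),\qquad\sigma_{s_0}=1-\sum_{s\ne s_0}\sigma_s .
$$
Let the input gate of unit $(s,a)$ be the sigmoid of $B(\sigma_s(h)+x_a-3/2)$ for a large $B$. Start from $h=c=0$. By induction, $\sigma(h)$ is the indicator vector of the current state of the simulated cell, and exactly one input gate opens at each step. The readout $\sum_sg(s)\sigma_s(h)$ is affine. ∎

**Proof of Proposition 6.** Let $K$ be the histogram of one neighbor sample. By hypothesis, $\|\mathbb EF(K)-z_v\|_2\le\varepsilon_0/2$. Generate the neighbor indices of a large constant number of independent samples, which requires only the degree of $v$. Each sample is a virtual star with at most $r$ leaves. By the proof of Theorem 1, Algorithm 1 evaluates $F$ on it with arbitrarily small constant expected error using $O(r^q)$ queries. The average of these evaluations has error below $\varepsilon_0$ with probability at least $2/3$. Hence $Q(\Delta,\varepsilon_0)=O(r^q)$, and Theorem 1 gives $r=\Omega(\Delta)$. ∎

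**Proof of Theorem 7.** The first layer outputs $\mathsf A$ if its word is a nonempty repetition of $0011$. It outputs $\mathsf B$ if its word is a nonempty concatenation of blocks from $\{0101,0110,1001\}$, and it outputs $\mathsf O$ otherwise. The second layer outputs $1$ if its word contains $\mathsf{AB}$ as consecutive letters, and $0$ otherwise.

*The first layer.* A node whose neighbors have $2\ell$ zeros and $2\ell$ ones, with $\ell\ge1$, outputs $\mathsf A$ and $\mathsf B$ with probabilities
$$
\alpha_\ell=\binom{4\ell}{2\ell}^{-1}=\Theta(\sqrt\ell\,16^{-\ell}),\qquad\beta_\ell=3^\ell\alpha_\ell .
$$
Every other node outputs $\mathsf O$. We have $1/16\le\alpha_{\ell+1}/\alpha_\ell\le1/6$, so $\beta_\ell$ decreases. If $n\alpha_\ell\beta_\ell=\Theta(1)$, then $\ell=\Theta(\log n)$ and $(256/3)^\ell=\Theta(n\log n)$. Since $\kappa=\log16/\log(256/3)$, this gives
$$
1/\alpha_\ell=\Theta\bigl(n^\kappa(\log n)^{\kappa-1/2}\bigr). \tag{5}
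$$

A first-layer output can be sampled with $O(1)$ expected queries. Read blocks of four letters, and stop at the first block that is not one of the four listed blocks. Given the past, the six balanced blocks are equally likely, so reading continues with probability at most $2/3$ at each step.

*The second layer.* Let $p_{\mathsf A}\le p_{\mathsf B}$ be the probabilities that a uniformly random neighbor of $v$ outputs $\mathsf A$ and $\mathsf B$. The first-layer outputs of distinct nodes are independent. A union bound gives $z_v\le np_{\mathsf A}p_{\mathsf B}$.

Let $K_{\mathsf A},K_{\mathsf B}$ be the numbers of these outputs among the neighbors. To avoid $\mathsf{AB}$, one must insert the $\mathsf A$'s into gaps of the remaining word that do not immediately precede a $\mathsf B$. Given the counts, the probability of avoiding $\mathsf{AB}$ is therefore
$$
\binom{n-K_{\mathsf B}}{K_{\mathsf A}}\Big/\binom n{K_{\mathsf A}}=\prod_{i=0}^{K_{\mathsf A}-1}\Bigl(1-\frac{K_{\mathsf B}}{n-i}\Bigr).
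$$
When both counts tend to infinity, this equals $e^{-K_{\mathsf A}K_{\mathsf B}/n}+o(1)$. Indeed, both expressions tend to $0$ if $K_{\mathsf A}K_{\mathsf B}/n\to\infty$, and both counts are $o(n)$ if that ratio is bounded. The counts are sums of independent indicators, and $e^{-x}$ is Lipschitz as a function of $\log x$. Hence
$$
z_v=1-e^{-np_{\mathsf A}p_{\mathsf B}}+o(1)\qquad\text{as }np_{\mathsf A}\to\infty. \tag{6}
$$

*Upper bound.* For $n$ below a constant depending on $\varepsilon$, average exact simulations of the network. For larger $n$, take the least $\ell$ with $n\alpha_\ell\beta_\ell\le\varepsilon/20$. Compute independent empirical estimates $\hat p_{\mathsf A},\hat p_{\mathsf B}$, each from $\lceil C/\alpha_\ell\rceil$ independent draws of a neighbor and its output. Return $1-\exp(-n\hat p_{\mathsf A}\hat p_{\mathsf B})$.

If $p_{\mathsf A}>\alpha_\ell$, then for large $C$ both estimates have arbitrarily small relative error with probability at least $0.9$. Since $n\alpha_\ell\to\infty$, (6) shows that the answer is accurate.

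Suppose instead that $p_{\mathsf A}\le\alpha_\ell$. We have $\beta_i\le3^\ell\alpha_i$ for $i\le\ell$ and $\beta_i\le\beta_\ell$ for $i>\ell$. Thus $p_{\mathsf B}\le3^\ell p_{\mathsf A}+\beta_\ell\le2\beta_\ell$. Both $z_v$ and the expected answer are then at most $np_{\mathsf A}p_{\mathsf B}\le\varepsilon/10$. By Markov's inequality, the error is below $\varepsilon$ with probability at least $0.9$.

The expected cost is $O(1/\alpha_\ell)$. Aborting at a large multiple of this bound and using (5) proves the upper bound.

*Lower bound.* Let $n=\Delta$ be large, and take the least $\ell$ with $x:=n\alpha_\ell\beta_\ell\le1$. Then $x\ge3/256$. Give $v$ the feature $0$. Give each neighbor $2\ell-1$ private leaves with feature $0$ and $2\ell$ private leaves with feature $1$. By (6), $z_v=1-e^{-x}+o(1)$.

For the second input, mark $t=\lceil6n\alpha_\ell\rceil=o(n)$ random neighbors with $\star$. A marked neighbor keeps three leaves, with features $0,1,1$, and its other leaves become isolated. Since $\alpha_1=1/6$, we now have $p_{\mathsf A}\ge(2-o(1))\alpha_\ell$ and $p_{\mathsf B}\ge\beta_\ell$. Hence $z_v\ge1-e^{-2x}-o(1)$. The two values differ by at least a positive constant. Lemma 9 gives $\Omega(n/t)=\Omega(1/\alpha_\ell)$ queries, and (5) completes the proof. ∎

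**Proof of Proposition 8.** We use a Cantor set encoding, as in Siegelmann and Sontag [17]. Let $[y]=\min(1,\max(0,y))$ and $\chi(h)=[3h-1]$. On reading $x\in\{0,1\}$, the cell makes the transition
$$
(h,o)\mapsto\bigl([3h-2\chi(h)],\ \max(o,\min(\chi(h),x))\bigr).
$$
The readout is $o$, and the initial state is $(\sum_{i\in T}2\cdot3^{-i},\,0)$. Each step removes one ternary digit of $h$, so $\chi(h)$ at step $i$ is the indicator of $i\in T$. The output is the maximum of the letters at the positions in $T$.

Let $f=|T\cap[1,\Delta]|$. One exact sample costs $O(1+f)$ queries, which gives the upper bound. If $f\ge1$, compare a star with $\Delta$ leaves of feature $0$ to one in which $t=\lceil\Delta/f\rceil$ leaves have feature $1$. The expected outputs are $0$ and at least $1-1/e$. Lemma 9 gives at least $\Delta/(3t)\ge f/6$ queries. ∎

## References

[1] S. Aaronson, D. Grier, and L. Schaeffer. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019.

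[2] N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM J. Comput.* 30, 2001.

[3] Z. Bar-Yossef, R. Kumar, and D. Sivakumar. Sampling algorithms: lower bounds and applications. *STOC*, 2001.

[4] P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* 356, 2002.

[5] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[6] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[7] W. L. Hamilton, R. Ying, and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

[8] S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Comput.* 9, 1997.

[9] P. Jacquet and W. Szpankowski. Analytical depoissonization and its applications. *Theoret. Comput. Sci.* 201, 1998.

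[10] C. Landim and T. Xu. Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction. arXiv:1512.06597, 2015.

[11] J. F. Lynch. Convergence laws for random words. *Australas. J. Combin.* 7, 1993.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Janossy pooling: learning deep permutation-invariant functions for variable-size inputs. *ICLR*, 2019.

[14] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.* 20, 1991.

[15] R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. *ACM Trans. Knowl. Discov. Data* 16(5), Article 92, 2022. arXiv:1901.07868.

[16] S. Shelah and J. Spencer. Random sparse unary predicates. *Random Structures Algorithms* 5, 1994.

[17] H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.* 131, 1994.

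[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
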